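\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,tabularx}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\clip}{clip}
\newcommand{\pmax}{\bar p_{\max}}
\newcommand{\gmax}{\gamma_{\max}}

\title{\bfseries Gap Identities for Choice Model Trees:\\
Short Proofs of Exact Estimation and the Pricing Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A choice model tree sorts customers into segments and prices each segment with its own multinomial logit (MNL) model.
Zhang, Ruan, Jin, and Teo support this method with two theorems: a dynamic program finds the best tree of a given depth, and excess negative log-likelihood in a leaf bounds the revenue lost by plug-in prices.
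We give short, self-contained proofs of both at full strength.
The main simplification is in the pricing theorem.
Clearing the MNL denominator writes the revenue loss exactly as a sum of one-dimensional integrals, which price bounds can only shorten.
This replaces the Karush--Kuhn--Tucker conditions, the fixed-point analysis, and the revenue Hessian of the original argument.
It also removes the Hessian term from the constant, lowers its leading factor from four to any number above one, and gives the global bound without a compact parameter set.
The optimality of the dynamic program follows from one telescoping sum.
\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who prices a menu from customer features must decide which customers to treat alike and what to charge each group. Choice model trees do both. Feature rules lead each customer to a leaf, and the demand model in that leaf determines the prices \citep{Aouad2023}. Because the tree is trained for likelihood and then used for revenue, two guarantees are needed. The training algorithm should find the best tree, and a good fit should lead to good prices.

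\citet{Source}, hereafter ZRJT, establish both for trees with MNL leaves. Their Theorem~1 gives the optimality and running time of a memoized dynamic program. Their Theorem~2 bounds the pricing loss in a correctly specified leaf by a multiple of the excess negative log-likelihood. The second theorem takes most of the work. Revenue is not concave in prices, the products interact, and the set of binding price bounds moves with the parameter. ZRJT handle this by following the root of a piecewise smooth equation as that set changes.

We show that the root need not be followed. It equals the optimal revenue, which is unique by definition and is Lipschitz because it is a maximum of uniformly Lipschitz functions. Once this number is subtracted from the objective, the products decouple, and the pricing loss can be written down exactly.

\subsection{Contributions}\label{sec:contributions}

We prove both theorems of ZRJT, under the same numbers, without using any result from their paper.

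\begin{itemize}
\item \textbf{A direct proof of the pricing theorem.}
One identity gives the optimal prices and a quadratic bound on the loss from any other markup (Proposition~\ref{prop:gap}). A Taylor expansion of the likelihood then gives Theorem~\ref{thm:pricing}, with a smaller constant and without the compactness assumption in its global part. The same proposition gives ZRJT's lookup-table bound (Proposition~\ref{prop:lookup}).

\item \textbf{A telescoping proof of the estimation theorem.}
The cost of any tree exceeds the value stored at the root by the sum of the Bellman slacks at its nodes. This proves optimality in Theorem~\ref{thm:dp} without reasoning about optimal subtrees. The gain here is modest: the original induction is already elementary, and we count states as ZRJT do.
\end{itemize}

\subsection{Related Literature}\label{sec:literature}

The arguments draw on logit revenue optimization and on exact tree search.

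\paragraph{Logit Pricing and Estimation Error.}
Subtracting the optimal value of a ratio and clearing the denominator is the method of \citet{Dinkelbach1967}. It is standard for MNL assortments and prices \citep{RSS2010,Wang2012}. The markup formula for optimal prices is also known \citep{GallegoWang2014}, and \citet{Rayfield2015} study nested logit pricing with price bounds. The closest antecedent of our loss identity is the revenue comparison lemma of \citet[Lemma~B.2]{Yang2021}, which expresses the revenue gap of an assortment through scores of individual items. Our step is to use such an identity for continuous prices and to observe that clipping only shortens each interval of integration.

The plan of comparing both revenue loss and likelihood with squared parameter error is that of \citet{XuWang2021}, who treat one product. For MNL prices without bounds, \citet{Javanmard2020} prove Lipschitz dependence on the parameter and quadratic regret. \citet{ZhangHan2026} analyze pessimistic offline policies for assortment and pricing. The statement for plug-in prices with bounds, and the idea of measuring error in the markups before clipping, come from ZRJT. Theirs is the only earlier proof of that statement known to us.

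\paragraph{Optimal Trees.}
Dynamic programming over conjunctions of binary tests appears in \citet{Nijssen2007} and is developed by \citet{Demirovic2022}. \citet{vanderLinden2023} identify the objectives for which it is valid. Our telescoping sum is the familiar reduced-cost argument for shortest paths, applied to a tree. It can be read as weak duality for the linear programs that \citet{Martin1990} associate with discrete dynamic programs, and we claim no novelty for the device.

\subsection{Organization}
Section~\ref{sec:model} fixes notation. Section~\ref{sec:dp} states the estimation theorem, Section~\ref{sec:pricing} states the pricing results and compares the two proofs, and Section~\ref{sec:conclusions} discusses scope. Appendix~\ref{app:proofs} contains the proofs.

\section{Model and Problem Formulation}\label{sec:model}

We work in the model of ZRJT and omit the leaf index when only one leaf is involved.

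\subsection{Trees with MNL Leaves}\label{sec:trees}
Let $\mathcal J$ be a finite set of products, with $0$ denoting no purchase. Features $\bm x$ lie in a compact set $\mathcal X\subset\mathbb R^{|\mathcal F|}$. A leaf parameter $\bm\theta=(\bm\alpha,\bm\beta,\bm\gamma)$ has $N_0=2|\mathcal J|+|\mathcal F|$ coordinates. It lies in a nonempty closed polyhedron $\Theta$, defined by $m_\Theta$ inequalities, on which every $\gamma_j\ge\underline\gamma>0$. At prices $\bm p$, put $\bm a_0=\bm0$ and $\bm a_j=(\bm e_j,\bm x,-p_j\bm e_j)$, where $\bm e_j$ is a coordinate vector. Product~$j$ has utility $\bm a_j^\top\bm\theta=\alpha_j+\bm\beta^\top\bm x-\gamma_jp_j$, and the choice probabilities are
\[
\pi_j(\bm x,\bm p;\bm\theta)
=\frac{\exp(\bm a_j^\top\bm\theta)}{\sum_{l\in\{0\}\cup\mathcal J}\exp(\bm a_l^\top\bm\theta)},
\qquad j\in\{0\}\cup\mathcal J.
\]
With $\bar{\bm a}=\sum_j\pi_j\bm a_j$, the loss $\ell=-\log\pi_y$ of an observed choice~$y$ has derivatives
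\begin{equation}\label{eq:derivatives}
\nabla_{\bm\theta}\ell=\bar{\bm a}-\bm a_y,
\qquad
\nabla^2_{\bm\theta}\ell=\sum_j\pi_j\bm a_j\bm a_j^\top-\bar{\bm a}\bar{\bm a}^\top\succeq0.
\end{equation}

The data are $N$ observations $(\bm x_i,\bm p_i,y_i)$, $i\in\mathcal I$, with losses $\ell_i$. A binary tree is \emph{feasible} if its splits come from a given finite set $\mathcal F'$ of binary feature tests, its depth is at most~$D$, and each leaf receives at least $N_{\min}$ observations. Here $1\le N_{\min}\le N$.

\subsection{Pricing in a Segment}\label{sec:segment}
Prices are restricted to $\mathcal P=\prod_j[\underline p_j,\bar p_j]$, where $0\le\underline p_j<\bar p_j<\infty$. Write $\pmax=\max_j\bar p_j$, and let $\clip$ be the coordinatewise projection onto~$\mathcal P$. The revenue, the optimal revenue, and the latent markups are
\[
R(\bm p,\bm x;\bm\theta)=\sum_{j\in\mathcal J}p_j\pi_j(\bm x,\bm p;\bm\theta),
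\qquad
r(\bm x;\bm\theta)=\max_{\bm p\in\mathcal P}R(\bm p,\bm x;\bm\theta),
\qquad
w_j(\bm x;\bm\theta)=\frac1{\gamma_j}+r(\bm x;\bm\theta).
\]
The maximum is attained by continuity, and $0\le R\le\pmax$ on~$\mathcal P$.

\section{Dynamic Programming for the Optimal Tree}\label{sec:dp}

\subsection{Penalized Estimation}
For a penalty $\lambda\ge0$ and a set $\mathcal S\subseteq\mathcal I$ with $|\mathcal S|\ge N_{\min}$, the leaf cost is
\[
H(\mathcal S)=\lambda N_0+\min_{\bm\theta\in\Theta}\sum_{i\in\mathcal S}\ell_i(\bm\theta).
\]
As in ZRJT, these minima are assumed to be attained. The \emph{estimation problem} is to choose a feasible tree and one parameter per leaf that minimize the total loss plus $\lambda N_0$ per leaf. Leaves share no parameters, so the best value for a given tree $\mathbb T$ is the sum of its leaf costs, denoted $\operatorname{cost}(\mathbb T)$.

\subsection{The Bellman Recursion}
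A state is a pair $\sigma=(\mathcal S,d)$ of an observation set and a depth. A test $f\in\mathcal F'$ divides it into the states $\sigma^{f,b}=(\{i\in\mathcal S:f(\bm x_i)=b\},d+1)$, $b\in\{0,1\}$. The test is \emph{admissible} if $d<D$ and both parts have at least $N_{\min}$ observations. The actions at $\sigma$ are \textsf{leaf} and the admissible tests. Set
\begin{equation}\label{eq:bellman}
Q(\sigma,\textsf{leaf})=H(\mathcal S),
\qquad
Q(\sigma,f)=V(\sigma^{f,0})+V(\sigma^{f,1}),
\qquad
V(\sigma)=\min_aQ(\sigma,a).
\end{equation}
The \emph{memoized dynamic program}, Algorithm~1 of ZRJT, evaluates \eqref{eq:bellman} recursively from $(\mathcal I,0)$. It caches the value, a minimizing action, and the leaf fit at each state. It then builds its output by following the cached actions from the root.

Leaves are fitted by constrained Newton iterations. We use ZRJT's cost model, in which an iteration is charged for one gradient and Hessian evaluation, one pass over the constraints, and one quadratic program.

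\begin{theorem}[Optimality and complexity]\label{thm:dp}
With exact leaf fits, the memoized dynamic program solves the estimation problem. If leaves are fitted to tolerance~$\varepsilon$, with at most $\overline m_{\textup{Newt}}(N,\varepsilon)$ iterations per fit and cost $\mathcal T_{\textup{QP}}(N_0,m_\Theta,\varepsilon)$ per quadratic program, it runs in time
\[
O\!\left(
\left\{\sum_{d=0}^{D}\binom{|\mathcal F'|}{d}2^d\right\}
\Bigl[
\overline m_{\textup{Newt}}(N,\varepsilon)
\bigl\{NN_0^2+m_\Theta N_0+\mathcal T_{\textup{QP}}(N_0,m_\Theta,\varepsilon)\bigr\}
+|\mathcal F'|N
\Bigr]\right).
\]
\end{theorem}

The proof, in Appendix~\ref{app:dp}, uses $V$ only as a table of numbers satisfying~\eqref{eq:bellman}. It never needs to show that the entries are optimal values of subproblems.

\section{Optimal Pricing and Pricing Loss}\label{sec:pricing}

Both results on revenue loss concern prices obtained by clipping an incorrect markup vector. The error comes from estimation in one case and from a lookup grid in the other. We therefore bound the loss for an arbitrary markup vector first.

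\subsection{The Revenue Gap within a Leaf}

\begin{proposition}[Revenue gap]\label{prop:gap}
Fix $\bm x$ and $\bm\theta\in\Theta$, and let $\gmax=\max_j\gamma_j$. The unique optimal price vector is $\bm p^*(\bm x;\bm\theta)=\clip\bm w(\bm x;\bm\theta)$. For every $\bm z\in\mathbb R^{|\mathcal J|}$ with $\|\bm z-\bm w(\bm x;\bm\theta)\|_\infty\le\delta$,
\[
0\le r(\bm x;\bm\theta)-R(\clip\bm z,\bm x;\bm\theta)
\le\tfrac12\gmax\,\delta^2e^{\gmax\delta}.
\]
\end{proposition}

The bound holds whichever price limits bind at the two price vectors. Appendix~\ref{app:gap} gives the proof.

\subsection{From Likelihood to Revenue}
Fix a leaf region $\mathcal R$ of positive probability, and let $(\bm X,\bm P,Y)$ be a random observation conditioned on $\bm X\in\mathcal R$. The leaf is \emph{correctly specified} by $\bm\theta^0\in\Theta$ if $Y$ has law $\bm\pi(\bm X,\bm P;\bm\theta^0)$ given $(\bm X,\bm P)$. Let $\overline{\mathcal L}(\bm\theta)=\mathbb E[-\log\pi_Y(\bm X,\bm P;\bm\theta)]$, and define
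\[
\Delta^{\mathcal L}(\bm\theta)=\overline{\mathcal L}(\bm\theta)-\overline{\mathcal L}(\bm\theta^0),
\qquad
\Delta^R(\bm\theta,\bm x)=r(\bm x;\bm\theta^0)-R\bigl(\bm p^*(\bm x;\bm\theta),\bm x;\bm\theta^0\bigr).
\]
Let $m$ be the infimum of $\bm h^\top\nabla^2\overline{\mathcal L}(\bm\theta^0)\bm h$ over unit vectors $\bm h$ in the tangent cone of $\Theta$ at~$\bm\theta^0$. The leaf is \emph{locally identified} if $m>0$. Put $\bar\gamma=\max_j\gamma_j^0$. Finally, let $L_w\ge0$ be any constant such that
\begin{equation}\label{eq:lipschitz}
\sup_{\bm x\in\mathcal X}\|\bm w(\bm x;\bm\theta)-\bm w(\bm x;\bm\theta^0)\|_2\le L_w\|\bm\theta-\bm\theta^0\|_2
\qquad\text{for all }\bm\theta\in\Theta\text{ near }\bm\theta^0.
\end{equation}

\begin{theorem}[Likelihood controls pricing loss]\label{thm:pricing}
Let the leaf be correctly specified and locally identified, with $\mathbb E\|\bm P\|_2^2<\infty$. A finite $L_w$ satisfying \eqref{eq:lipschitz} exists. For any such $L_w$ and any $c>1$, there is a neighborhood $U$ of $\bm\theta^0$ such that
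\begin{equation}\label{eq:main}
0\le\Delta^R(\bm\theta,\bm x)\le\frac{c\,\bar\gamma L_w^2}{m}\,\Delta^{\mathcal L}(\bm\theta),
\qquad\bm\theta\in\Theta\cap U,\quad\bm x\in\mathcal X.
\end{equation}
With a possibly larger finite constant, the inequality holds on all of~$\Theta$, whether or not $\Theta$ is compact.
\end{theorem}

ZRJT state the local bound with the constant $(4L_w^2/m)(\bar\gamma+M_R/2)$, where $M_R\ge0$ is the supremum of $\|\nabla^2_{\bm p\bm p}R(\bm p,\bm x;\bm\theta^0)\|_{\mathrm{op}}$ over $\mathcal P\times\mathcal X$. They state the global bound for compact~$\Theta$. Taking $c=4$ therefore gives their theorem. Appendix~\ref{app:pricing} gives the proof, and Appendix~\ref{app:sharp} shows that no $c<1$ works for all instances.

Table~\ref{tab:compare} lists the steps that change. The remaining step, quadratic growth of the likelihood, is the same standard expansion in both proofs.

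\begin{table}[htb]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:pricing}.}\label{tab:compare}
\smallskip
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & ZRJT (Appendices B.7 and B.8) & This paper\\
\midrule
Optimal prices & KKT conditions, then a differential equation on each active set to show that a root is unique & Sign of the derivative of $(t-r)e^{-\gamma_jt}$\\
\addlinespace
Quadratic loss & Multivariate Taylor expansion, a Hessian bound, and a projection inequality for the linear term & Integral of the same derivative\\
\addlinespace
Markup stability & Continuity of the root, compactness of its graph, and a slope bound carried across breakpoints & A maximum of uniformly Lipschitz functions is Lipschitz\\
\addlinespace
Global bound & Uniqueness of the likelihood minimizer and compactness of $\Theta$ & Convexity along a ray\\
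\bottomrule
\end{tabularx}
\end{table}

\subsection{Lookup Tables}
For a fixed parameter, revenue depends on $\bm x$ only through the score $s=\bm\beta^\top\bm x$. ZRJT store the optimal prices $\bm p^*(s)$ on a grid of spacing $\Delta$ and quote those of the nearest grid point.

\begin{proposition}[Lookup error]\label{prop:lookup}
Let $|s'-s|\le\Delta/2$ and $\delta=\pmax\Delta/8$. Then $\|\bm p^*(s')-\bm p^*(s)\|_\infty\le\delta$, and quoting $\bm p^*(s')$ at score~$s$ loses at most $\max\{e/2,\gmax\pmax\}\,\gmax\delta^2$ in revenue.
\end{proposition}

This implies Proposition~5 of ZRJT, whose revenue bound is $(3+\frac32\gmax\pmax)\gmax\delta^2$. Appendix~\ref{app:lookup} gives the proof.

\section{Conclusions}\label{sec:conclusions}

Each theorem follows from writing an optimality gap as a sum of nonnegative terms, one per node for estimation and one per product for pricing. In the pricing sum, price bounds can only shorten the integrals, so they need no separate analysis.

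Theorem~\ref{thm:pricing} remains a population statement about one correctly specified leaf. It does not account for errors in the segmentation. We have also not revisited the Fenchel pruning bounds with which ZRJT accelerate the dynamic program, since neither theorem depends on them.

\appendix
\section{Proofs}\label{app:proofs}

Appendix~\ref{app:dp} is the whole proof of Theorem~\ref{thm:dp}. Appendices~\ref{app:gap} and~\ref{app:pricing} are the whole proof of Theorem~\ref{thm:pricing}. The last two subsections are supplements.

\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

\begin{proof}
\textbf{Optimality.}
Identify each node of a tree with its state $\sigma$, and let $a_\sigma$ be the action taken there. Every node contains the observations of some leaf, so a tree is feasible exactly when all its splits are admissible. For any feasible~$\mathbb T$,
\[
\operatorname{cost}(\mathbb T)-V(\mathcal I,0)=\sum_{\sigma\in\mathbb T}\bigl\{Q(\sigma,a_\sigma)-V(\sigma)\bigr\},
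\]
because the value $V$ of each nonroot node is added at its parent and subtracted at the node itself. By~\eqref{eq:bellman}, every term is nonnegative, and every term is zero for the output tree. That tree, with its cached fits, is therefore optimal.

\medskip\noindent\textbf{Complexity.}
A state reached at depth~$d$ is determined by an unordered set of $d$ tests and their outcomes. The tests are distinct, since repeating one would produce an empty child. Hence at most $\sum_{d=0}^D\binom{|\mathcal F'|}{d}2^d$ states are reached, and each is expanded once.

An expansion needs at most one leaf fit and $O(|\mathcal F'|+1)$ partitions and cache accesses. Each partition or access takes $O(N)$ time if sets are stored as bit strings in a trie. In~\eqref{eq:derivatives}, the matrices $\bm a_j\bm a_j^\top$, $j\in\mathcal J$, share the block $\bm x\bm x^\top$ and have $O(N_0)$ other nonzero entries each. The derivatives thus cost $O(N_0^2)$ per observation, and a Newton iteration costs $O(NN_0^2+m_\Theta N_0+\mathcal T_{\textup{QP}})$. Building the output visits each state at most once more. Multiplying the number of states by the work per state gives the bound.
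\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

\begin{proof}
Suppress $\bm x$ and $\bm\theta$. For $j\in\mathcal J$, put $v_j(t)=\exp(\alpha_j+\bm\beta^\top\bm x-\gamma_jt)$ and $g_j(t)=(t-r)v_j(t)$. Since $1/\pi_0(\bm p)=1+\sum_jv_j(p_j)$ and $w_j=r+1/\gamma_j$,
\begin{equation}\label{eq:clear}
r-R(\bm p)=\pi_0(\bm p)\Bigl\{r-\sum_{j\in\mathcal J}g_j(p_j)\Bigr\},
\qquad
g_j'(t)=\gamma_j(w_j-t)v_j(t).
\end{equation}
By the first identity, $\sum_jg_j(p_j)\le r$ on~$\mathcal P$, with equality exactly at the optimal prices. By the second, $g_j$ increases strictly up to $w_j$ and decreases strictly after it. The unique optimum is therefore $\bm p^*=\clip\bm w$. Substituting $r=\sum_jg_j(p_j^*)$ inside the braces gives
\begin{equation}\label{eq:gap}
r-R(\bm p)=\sum_{j\in\mathcal J}\gamma_j\int_{p_j^*}^{p_j}(t-w_j)\,\pi_0(\bm p)v_j(t)\,dt.
\end{equation}

Now take $\bm p=\clip\bm z$. Any $t$ strictly between $p_j^*$ and $p_j$ lies between $w_j$ and $z_j$, because clipping is nondecreasing and fixes~$t$. Thus the $j$th interval of integration has length at most~$\delta$, and the integral of $|t-w_j|$ over it is at most $\delta^2/2$. On that interval,
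\[
\pi_0(\bm p)v_j(t)=\pi_j(\bm p)e^{\gamma_j(p_j-t)}\le\pi_j(\bm p)e^{\gmax\delta}.
\]
The $j$th term of~\eqref{eq:gap} is therefore at most $\pi_j(\bm p)\cdot\frac12\gmax\delta^2e^{\gmax\delta}$, and the probabilities sum to at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pricing}}\label{app:pricing}

\begin{proof}
\textbf{Existence of $L_w$.}
Let $A$ bound every $\|\bm a_j\|_2$ on the compact set $\mathcal X\times\mathcal P$. The gradient $\nabla_{\bm\theta}R=\sum_{j\in\mathcal J}\pi_j(p_j-R)\bm a_j$ has norm at most $A\pmax$. Hence $R$ is $A\pmax$-Lipschitz in~$\bm\theta$, and so is its maximum $r$ over~$\mathcal P$. Thus \eqref{eq:lipschitz} holds with $L_w=\underline\gamma^{-2}+|\mathcal J|^{1/2}A\pmax$.

\medskip\noindent\textbf{Local bound.}
Let $L_w$ be any constant satisfying~\eqref{eq:lipschitz}, and write $\bm h=\bm\theta-\bm\theta^0$ for $\bm\theta\in\Theta$. By Proposition~\ref{prop:gap}, the plug-in price is $\clip\bm z$ with $\bm z=\bm w(\bm x;\bm\theta)$. The same proposition, applied at $\bm\theta^0$ with $\delta=L_w\|\bm h\|_2$, gives for small~$\bm h$ and all $\bm x\in\mathcal X$
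\[
0\le\Delta^R(\bm\theta,\bm x)\le\tfrac12\bar\gamma L_w^2\|\bm h\|_2^2\,e^{\bar\gamma L_w\|\bm h\|_2}.
\]
The loss at $\bm\theta=\bm0$ is constant, and its derivatives~\eqref{eq:derivatives} are bounded by a multiple of $1+\|\bm P\|_2^2$ uniformly in~$\bm\theta$. By dominated convergence, $\overline{\mathcal L}$ is convex and twice continuously differentiable on~$\mathbb R^{N_0}$. At~$\bm\theta^0$, correct specification gives $\mathbb E[\bm a_Y\mid\bm X,\bm P]=\bar{\bm a}$, so $\nabla\overline{\mathcal L}(\bm\theta^0)=\bm0$. Since $\Theta$ is convex, $\bm h$ lies in the tangent cone, and Taylor's theorem yields $\Delta^{\mathcal L}(\bm\theta)\ge(m/2-o(1))\|\bm h\|_2^2$.

As $c>1$, there is consequently a radius $\rho>0$ such that, for $\bm\theta\in\Theta$ with $\|\bm h\|_2\le\rho$ and all $\bm x\in\mathcal X$,
\begin{equation}\label{eq:two}
\Delta^R(\bm\theta,\bm x)\le\frac{\sqrt c\,\bar\gamma L_w^2}{2}\|\bm h\|_2^2,
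\qquad
\Delta^{\mathcal L}(\bm\theta)\ge\frac{m}{2\sqrt c}\|\bm h\|_2^2.
\end{equation}
These two inequalities give~\eqref{eq:main}.

\medskip\noindent\textbf{Global bound.}
If $\|\bm h\|_2>\rho$, the point $\bm\theta'=\bm\theta^0+\rho\bm h/\|\bm h\|_2$ lies in~$\Theta$. The function $\Delta^{\mathcal L}$ is convex and vanishes at $\bm\theta^0$, so \eqref{eq:two} gives
\[
\Delta^{\mathcal L}(\bm\theta)\ge\frac{\|\bm h\|_2}{\rho}\,\Delta^{\mathcal L}(\bm\theta')\ge\frac{m\rho^2}{2\sqrt c}.
\]
Since $0\le\Delta^R\le\pmax$, the constant $\max\{c\bar\gamma L_w^2/m,\ 2\sqrt c\,\pmax/(m\rho^2)\}$ works on all of~$\Theta$.
\end{proof}

\subsection{Sharpness of the Leading Factor}\label{app:sharp}

Take one product, $\mathcal X=\{0\}$, $\Theta=\{(\alpha,0,1):\alpha\in\mathbb R\}$, and a constant historical price. Then $m>0$ and $\bar\gamma=1$. Parametrize $\alpha=1+r+\log r$ with $r>0$, let the true parameter correspond to~$r_0$, and set $\mathcal P=[0,r_0+2]$.

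For $r$ near $r_0$, the function $(t-r)e^{\alpha-t}$ attains its maximum value $r$ at $t=1+r\in\mathcal P$. The first identity in~\eqref{eq:clear} is valid for any number~$r$, so $r$ is the optimal revenue and $w=p^*=1+r$. At the true parameter, both $dw/d\alpha$ and the purchase probability at the optimal price equal $q=r_0/(1+r_0)$. Hence every $L_w>q$ satisfies~\eqref{eq:lipschitz}.

As the error $h$ in $\alpha$ tends to zero, \eqref{eq:gap} gives $\Delta^R\sim\frac12q(qh)^2$, while $\Delta^{\mathcal L}\sim\frac12mh^2$. Inequality~\eqref{eq:main} therefore requires $q^3\le cL_w^2$ for every $L_w>q$, that is, $c\ge q$. Letting $r_0\to\infty$ rules out every $c<1$.

\subsection{Proof of Proposition~\ref{prop:lookup}}\label{app:lookup}

\begin{proof}
At fixed prices in~$\mathcal P$, we have $0\le\partial R/\partial s=\pi_0R\le\pmax\pi_0(1-\pi_0)\le\pmax/4$. The maximum $r$ is therefore $(\pmax/4)$-Lipschitz in~$s$, and $\|\bm w(s')-\bm w(s)\|_\infty\le\delta$. Clipping does not increase this distance, which proves the price bound. If $\gmax\delta\le1$, Proposition~\ref{prop:gap} bounds the loss by $(e/2)\gmax\delta^2$. Otherwise the loss is at most $\pmax\le\pmax\gmax^2\delta^2$.
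\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aouad et~al.(2023)]{Aouad2023}
Aouad A, Elmachtoub AN, Ferreira KJ, McNellis R (2023) Market segmentation trees. \emph{Manufacturing \& Service Operations Management} 25(2):648--667.

\bibitem[Demirovi\'c et~al.(2022)]{Demirovic2022}
Demirovi\'c E, Lukina A, Hebrard E, Chan J, Bailey J, Leckie C, Ramamohanarao K, Stuckey PJ (2022) MurTree: Optimal decision trees via dynamic programming and search. \emph{Journal of Machine Learning Research} 23(26):1--47.

\bibitem[Dinkelbach(1967)]{Dinkelbach1967}
Dinkelbach W (1967) On nonlinear fractional programming. \emph{Management Science} 13(7):492--498.

\bibitem[Gallego and Wang(2014)]{GallegoWang2014}
Gallego G, Wang R (2014) Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. \emph{Operations Research} 62(2):450--461.

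\bibitem[Javanmard et~al.(2020)]{Javanmard2020}
Javanmard A, Nazerzadeh H, Shao S (2020) Multi-product dynamic pricing in high-dimensions with heterogeneous price sensitivity. \emph{IEEE International Symposium on Information Theory}. arXiv:1901.01030.

\bibitem[Martin et~al.(1990)]{Martin1990}
Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. \emph{Operations Research} 38(1):127--138.

\bibitem[Nijssen and Fromont(2007)]{Nijssen2007}
Nijssen S, Fromont E (2007) Mining optimal decision trees from itemset lattices. \emph{ACM SIGKDD International Conference on Knowledge Discovery and Data Mining}, 530--539.

\bibitem[Rayfield et~al.(2015)]{Rayfield2015}
Rayfield WZ, Rusmevichientong P, Topaloglu H (2015) Approximation methods for pricing problems under the nested logit model with price bounds. \emph{INFORMS Journal on Computing} 27(2):335--357.

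\bibitem[Rusmevichientong et~al.(2010)]{RSS2010}
Rusmevichientong P, Shen ZJM, Shmoys DB (2010) Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. \emph{Operations Research} 58(6):1666--1680.

\bibitem[van der Linden et~al.(2023)]{vanderLinden2023}
van der Linden JGM, de Weerdt MM, Demirovi\'c E (2023) Necessary and sufficient conditions for optimal decision trees using dynamic programming. \emph{Advances in Neural Information Processing Systems} 36. arXiv:2305.19706.

\bibitem[Wang(2012)]{Wang2012}
Wang R (2012) Capacitated assortment and price optimization under the multinomial logit model. \emph{Operations Research Letters} 40(6):492--497.

\bibitem[Xu and Wang(2021)]{XuWang2021}
Xu J, Wang YX (2021) Logarithmic regret in feature-based dynamic pricing. \emph{Advances in Neural Information Processing Systems} 34. arXiv:2102.10221.

\bibitem[Yang(2021)]{Yang2021}
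Yang J (2021) Fully gap-dependent bounds for multinomial logit bandit. \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:2011.09998.

\bibitem[J.~Zhang et~al.(2026)]{Source}
Zhang J, Ruan Y, Jin X, Teo CP (2026) Learning choice model trees for feature-based multi-product pricing: Exact optimization and field evidence. arXiv:2609.16952.

\bibitem[Y.~Zhang et~al.(2026)]{ZhangHan2026}
Zhang Y, Han Y, Shan H, Blanchet J, Zhou Z (2026) Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

\end{thebibliography}
\end{document}
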